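\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\Exc}{\mathcal{E}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\proof}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Gradient descent and the limits of efficient image classification in hierarchical average-pooling models}

\vspace{0.5cm}
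Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
We study image classification when the a posteriori probability is built from several levels of unknown local functions, separated by average pooling over windows of any size. The first level is a $p$--smooth function of $\kappa\times\kappa$ patches, and the distribution of the images is arbitrary. We show that a convolutional network of polynomial size, trained by gradient descent, attains the minimax exponent $p/(2p+\kappa^2)$ up to any $\epsilon>0$, uniformly in the image size, if the higher levels have Gevrey order $s<1+p/\kappa^2$. This threshold is sharp. Above it the minimax rate is unchanged, but no efficient statistical query algorithm attains any polynomial rate. Neither does any polynomial-time classifier, unless noisy parities can be learned much faster than is known. If the higher levels are only $q$--smooth, the best efficient rate is $(\log n)^{-q(1+p/\kappa^2)+o(1)}$. The same gradient descent estimate matches the exponents of these computational lower bounds.

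\section{Introduction}

\subsection{Scope of this paper}

Convolutional neural networks (CNNs) which minimize the empirical risk converge at rates that do not depend on the number of pixels, provided the a posteriori probability has a hierarchical structure (Kohler, Krzy\.zak and Walter (2022)). Such minimizers cannot be computed in practice. Kohler, Krzy\.zak and Walter (2024) obtained a rate of this kind for a CNN of polynomial size trained by gradient descent. To do so they changed the model in two ways: they replaced a maximum over the subparts of the image by an average, and they gave up the hierarchy. In the resulting model the a posteriori probability is linear in one unknown function, and distant parts of the image do not interact.

We ask how much hierarchy can be restored. We stack their model, so that averaged local features are combined by further unknown functions and averaged again. The statistical difficulty turns out to remain that of a single patch. The computational difficulty depends on the smoothness of the higher levels. We determine this dependence and show that gradient descent is essentially as good as any efficient method.

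\subsection{Image classification}

Let $G_0=\{1,\dots,d_1\}\times\{1,\dots,d_2\}$, and let $(\bX,Y),(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ be independent and identically distributed pairs of an image in $[0,1]^{G_0}$ and a label in $\{0,1\}$. Write $\eta(\bx)=\PROB\{Y=1|\bX=\bx\}$. A classifier $f_n$ computed from the $n$ observations is judged by its excess risk
\[
\Exc(f_n)=\PROB\{f_n(\bX)\neq Y\}-\min_{f}\PROB\{f(\bX)\neq Y\}.
\]
We fix a number of levels $L\geq2$, patch sizes $\kappa=\kappa_1,\kappa_2,\dots,\kappa_L$, and numbers of features $r_0,\dots,r_L$ with $r_0=r_L=1$. We set $D_l=\kappa_l^2r_{l-1}$.

\begin{definition}\label{de1}\normalfont
\textbf{a)} A \textbf{pooling scheme} consists of rectangular grids $G_0,G_1,\dots,G_L$ with $|G_L|=1$ and, for each $l\geq1$ and $i\in G_l$, a nonempty set $\W_{l,i}$ of $\kappa_l\times\kappa_l$ squares in $G_{l-1}$. The first pooling is \textbf{global} if each $\W_{1,i}$ contains all $\kappa\times\kappa$ squares in $G_0$.

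\noindent\textbf{b)} Let $g_l:[-2,2]^{D_l}\to\R^{r_l}$ $(l=1,\dots,L)$ satisfy $g_l([-1,1]^{D_l})\subseteq[-1,1]^{r_l}$ for $l<L$. Define
\begin{equation}\label{rec}
y^{(0)}=\bx,\qquad
y^{(l)}_i=\frac1{|\W_{l,i}|}\sum_{P\in\W_{l,i}}g_l\big(y^{(l-1)}_P\big)\quad(i\in G_l),
\end{equation}
where $y_P=(y_j)_{j\in P}$. If $\eta(\bx)=y^{(L)}$ for all $\bx$, then $\eta$ satisfies a \textbf{hierarchical average-pooling model}.

\noindent\textbf{c)} Let $p>0$ and $C\geq2$, and let $g_1$ be $(p,C)$--smooth. The model is of \textbf{type (G)} if $g_2,\dots,g_L$ are $(s,C)$--Gevrey for some $s\geq1$. It is of \textbf{type (H)} if they are $(q,C)$--smooth for some
\[
q\geq\max\{1,\;pD_2/\kappa^2,\dots,pD_L/\kappa^2\}.
\]
\end{definition}

The smoothness classes are defined in Subsection \ref{notation}; Gevrey order $s=1$ means analytic. The condition on $q$ says that the higher levels are Lipschitz and statistically no harder than the first. For instance, it allows $r_l=1$, $\kappa_l=\kappa$ and $q=p\geq1$ on all levels.

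For $L=2$ and global pooling we get $\eta=g(m_1,\dots,m_r)$, where each $m_j$ is the average of an unknown function over all patches. This describes classes defined by the joint presence of several kinds of objects. For linear $g$ it is the model of Kohler, Krzy\.zak and Walter (2024). Log-sum-exp pooling and attention pooling with bounded scores correspond to a logarithm and a quotient; after a cutoff they are of type (G) for every $s>1$. For larger $L$ the definition allows local pooling and subsampling with arbitrary windows and strides. The number of pixels that interact is unbounded.

\subsection{Convolutional neural networks}

Let $\sigma(t)=1/(1+e^{-t})$, applied componentwise. For $u=(u_1,\dots,u_L)$ with $u_l:[0,1]^{D_l}\to\R^{r_l}$, let $\Psi(u)(\bx)$ be the output of the recursion (\ref{rec}) with $g_l$ replaced by $\sigma\circ u_l$. Our basic network is $f_\vartheta=\Psi(u_\vartheta)$, where
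\begin{equation}\label{net}
u_{\vartheta,l}(z)=\sum_{\nu=0}^{\nu_l}\sum_{j=1}^{M_\nu^9}\theta_{l,\nu,j}\cdot\sigma\big(\langle\bv_{l,\nu,j},(z,1)\rangle\big).
\end{equation}
Its weights $\vartheta=(\bv,\theta)$ are the filters $\bv_{l,\nu,j}\in\R^{D_l+1}$ and the coefficients $\theta_{l,\nu,j}\in\R^{r_l}$. Thus level $l$ consists of a $\kappa_l\times\kappa_l$ convolutional layer, a $1\times1$ convolutional layer and an average-pooling layer. The index $\nu$ divides the channels into groups, which are initialized at different scales. The estimate is a linear combination of many such networks.

\subsection{Main results}

Put $\alpha=p/\kappa^2$. Up to arbitrarily small changes in the exponents, the following are the optimal rates that hold uniformly over image sizes, pooling schemes and image distributions.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
higher levels & all classifiers & efficient classifiers\\\hline
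Gevrey, $s<1+\alpha$ & $n^{-p/(2p+\kappa^2)}$ & $n^{-p/(2p+\kappa^2)}$\\
Gevrey, $s>1+\alpha$ & $n^{-p/(2p+\kappa^2)}$ & $\exp(-(\log n)^{(1+\alpha)/s})$\\
$(q,C)$--smooth & $n^{-p/(2p+\kappa^2)}$ & $(\log n)^{-q(1+\alpha)}$
\end{tabular}
\end{center}

Gradient descent attains the last column (Theorem \ref{th1}). The last two lower bounds in that column are unconditional for statistical query algorithms. For general polynomial-time classifiers they assume that learning parities with noise is hard (Theorem \ref{th2}).

The mechanism is as follows. Among polynomially many random networks, some have nearly correct values of about $\log n$ parameters. This determines the first level only up to an error of about $(\log n)^{-\alpha}$. However, a linear combination of such networks can extrapolate to the target. Extrapolating a function of frequency $\omega$ over a distance $\rho$ needs coefficients of size $e^{\rho\omega}$. So the higher levels can be resolved up to frequency about $(\log n)^{1+\alpha}$. Most of the proof goes into doing this at any depth without increasing the effective number of parameters. The lower bound shows that beyond this frequency a parity problem can be hidden in the image.

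\subsection{Discussion of related results}

Kohler, Krzy\.zak and Walter (2024) proved the rate $n^{-1/(2\kappa^2+2)+\epsilon}$ for one level and $p\in[1/2,1]$. We take from them, and from Drews and Kohler (2024), the use of parallel networks with penalized outer weights that start at zero, and the use of strong convexity in these weights. Kohler (2026) treats fully connected networks for general $p$, with a rate that depends on the input dimension. Kohler, Krzy\.zak and S\"anger (2024) obtain the rate $n^{-\min\{p/(4p+8),1/8\}}$, up to logarithms, for projected stochastic gradient descent in the hierarchical max-pooling model. Their argument needs some of the parallel networks to be initialized near a complete good network, and it does not give a network of polynomial size.

Convolutional kernels with pooling were analyzed for special image distributions by Bietti (2022) and Misiakiewicz and Mei (2022). Zweig and Bruna (2023) study gradient flow for a function of one pooled feature, again for a special distribution. Shi, Yu and Zhou (2023) study empirical risk minimization for related functionals of distributions. Daniely (2026) and Ren et al.\ (2026) analyze layerwise training in hierarchical models of a different kind. We know of no earlier minimax-optimal exponent for an efficient method in the model of Definition \ref{de1}.

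Cohen and DeVore (2016) showed that holomorphic maps preserve polynomial decay of Kolmogorov widths with a loss of one in the exponent. Li and Zhang (2026) removed this loss. Our Lemma \ref{le5} is a version of their principle in which the map and its domain depend on $n$, and we prove it directly. It controls the generalization error. The main new steps are Lemmas \ref{le6}--\ref{le8}, which show that random networks reach the target with outer weights of the matching size.

We also use several known devices: the Fourier representation of Barron (1993), quadrature from norming sets (Mhaskar, Narcowich and Ward (2001)), small ball estimates from metric entropy (cf.\ Kuelbs and Li (1993)), and the sampling of random features (Rahimi and Recht (2008)). The allocation of degrees in Lemma \ref{le7} was suggested by multilevel methods for nested expectations (Blanchet et al.\ (2025)). The hardness of parities for statistical queries is due to Kearns (1998), and oscillating link functions are a known source of hardness (e.g., Shamir (2018)).

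\subsection{Notation}\label{notation}

Let $p=k+t$ with $k\in\N_0$ and $0<t\leq1$. A function is $(p,C)$--smooth if it and its partial derivatives up to order $k$ are bounded by $C$, and those of order $k$ are H\"older continuous with exponent $t$ and constant $C$. It is $(s,C)$--Gevrey if $|\partial^{\bj}g|\leq C^{|\bj|+1}(|\bj|!)^s$ for all multi-indices $\bj$. For vector-valued functions these conditions are meant componentwise. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for maximum and supremum norms. The Fourier transform is normalized by $h(z)=\int e^{\mathrm i\langle\xi,z\rangle}\hat h(\xi)\,d\xi$.

\subsection{Outline}

Section \ref{se2} defines the estimate, Section \ref{se3} states the upper and lower bounds, and Section \ref{se4} proves them.

\section{Definition of the estimate}\label{se2}

The estimate has two parameters, $\tau\in(0,1)$ and $\gamma\geq1$. Let $n\geq3$. In (\ref{net}) we use
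\[
M=\lceil(\log n)^\tau\rceil,\quad M_\nu=2^\nu M,\quad
\nu_1=\lceil\log_2n\rceil,\quad
\nu_l=\lceil(5+\alpha)D_l\log_2\log n\rceil\quad(l\geq2).
\]
Let $\Theta$ be the box of all $\vartheta$ with
\[
\|\bv_{l,\nu,j}\|_\infty\leq W_{l,\nu}:=M_\nu^{1/D_l},\qquad
\|\theta_{l,\nu,j}\|_\infty\leq B_\nu:=(\log n)^{12}\,2^{-\gamma\nu}.
\]
Thus channels with steep filters start with small coefficients. Set
\[
N_n=n^{1/(1+2\alpha)},\qquad \mu_n=N_n^{-2\gamma}\,n^{-2\sqrt\gamma},
\]
and choose any integer $K_n\geq\mu_n^{-3}$. For $\bw=(w_1,\dots,w_{K_n},\vartheta_1,\dots,\vartheta_{K_n})$ define
\[
f_\bw=\sum_{k=1}^{K_n}w_kf_{\vartheta_k},\qquad
F_n(\bw)=\frac1n\sum_{i=1}^n|Y_i-f_\bw(\bX_i)|^2+\mu_nK_n\sum_{k=1}^{K_n}w_k^2.
\]
We start with $w_k^{(0)}=0$ and draw the $\vartheta_k^{(0)}$ uniformly from $\Theta$, independently of each other and of the data. All weights are then updated by
\[
\bw^{(t+1)}=\bw^{(t)}-\frac1{8K_n}\nabla F_n(\bw^{(t)})
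\]
for $t_n=\lceil4\mu_n^{-1}\log n\rceil$ steps. The classifier $f_n$ predicts $1$ if $f_{\bw^{(t_n)}}(\bx)\geq1/2$, and $0$ otherwise.

\section{Main results}\label{se3}

For $\beta>0$ set
\[
\Delta_n(\beta)=
\begin{cases}
\exp(-(\log n)^{\beta/s})&\text{for type (G)},\\
(\log n)^{-q\beta}&\text{for type (H)}.
\end{cases}
\]

\begin{theorem}\label{th1}
Let $\epsilon>0$, $\tau\in(0,1)$ and $0<\beta<1+\tau p/\kappa^2$. There is $\gamma_0$, depending only on $\epsilon,\tau,p,L,(\kappa_l)$ and $(r_l)$, such that the following holds for $\gamma\geq\gamma_0$. If $\eta$ satisfies a hierarchical average-pooling model of type (G) or (H), then the estimate of Section \ref{se2} satisfies
\[
\Exc(f_n)\leq c_1\cdot\Big(n^{-\frac p{2p+\kappa^2}+\epsilon}+\Delta_n(\beta)\Big).
\]
The constant $c_1$ does not depend on $n$, $K_n$, $d_1$, $d_2$, the pooling scheme, the distribution of $\bX$, or the choice of the $g_l$ within their smoothness classes.
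\end{theorem}

If $s<1+p/\kappa^2$, we can choose $\tau$ and $\beta$ with $\beta>s$. The second term is then smaller than every power of $1/n$.

For the lower bounds we use two notions of efficiency. A \emph{statistical query algorithm} adaptively chooses functions $\psi$ with values in $[-1,1]$, receives $\EXP\psi(\bX,Y)$ up to a given tolerance, and outputs an arbitrary classifier.

In the problem of \emph{learning parities with noise} one has to find $S\subseteq\{1,\dots,m\}$ from independent copies of $(z,Y)$, where $z$ is uniform on $\{0,1\}^m$ and
\[
\PROB\{Y=1|z\}=\tfrac12+\tfrac14\chi_S(z),\qquad\chi_S(z)=(-1)^{\sum_{i\in S}z_i}.
\]
The algorithm of Blum, Kalai and Wasserman (2003) takes time $2^{O(m/\log m)}$. Assumption (LPN) states that for no $\zeta<1$ does a randomized algorithm with running time $2^{O(m^\zeta)}$ find every $S$ with probability at least $1/2$ for all large $m$.

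\begin{theorem}\label{th2}
Consider all distributions whose a posteriori probability satisfies a model of type (G), or of type (H), with fixed smoothness parameters. Let $\beta>1+p/\kappa^2$.

\noindent\textbf{a)} For every pooling scheme some classifier has excess risk at most $c_2n^{-p/(2p+\kappa^2)}$ on this class. If the first pooling is global and $d_1,d_2>\kappa$, every classifier has worst-case excess risk at least $c_3n^{-p/(2p+\kappa^2)}$. Here $c_2,c_3>0$ do not depend on $n$ or the scheme.

\noindent\textbf{b)} For each $A\geq1$ there is $c_4$ such that the following holds for large $n$. Let the first pooling be global and $d_1,d_2\geq c_4\sqrt{\log n}$. For every algorithm making at most $n^A$ statistical queries of tolerance $n^{-A}$, there are a distribution in the class and admissible answers for which the expected excess risk is at least $\Delta_n(\beta)$.

\noindent\textbf{c)} Under (LPN), no classifier that can be trained and evaluated in polynomial time has excess risk $O(\Delta_n(\beta))$ uniformly over the class and over all image sizes, even if the first pooling is global.
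\end{theorem}

\noindent\textbf{Remark 1.} For $K_n=\lceil\mu_n^{-3}\rceil$ the numbers of weights and of gradient steps are polynomial in $n$ and do not depend on the image size. The estimate uses $p$ and the architecture of the model, including the pooling scheme. It does not use $C$, $s$, $q$ or the type.

\medskip\noindent\textbf{Remark 2.} The degree of these polynomials grows as $\epsilon\to0$ and $\tau\to1$, and the constants are far too large to guide practice. The inner weights hardly move during training. Theorem \ref{th2} shows, under its hypotheses, that efficient methods which do learn features cannot have better worst-case exponents in this model.

\medskip\noindent\textbf{Remark 3.} At $s=1+p/\kappa^2$ Theorem \ref{th1} gives the rate $\exp(-(\log n)^{1-\epsilon})$. We do not know whether a polynomial rate is efficiently attainable at this point.

\section{Proofs}\label{se4}

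The letter $c$ denotes positive constants which may change from line to line. They depend only on $\tau,p,L,(\kappa_l),(r_l),C$ and $s$ or $q$. When $c$ is an exponent of $n$ or $\log n$ in Subsection \ref{aux}, it does not depend on $C$, $s$ or $q$. Constants $c_\gamma$ and terms $o(1)$ may also depend on $\gamma$. We first take $\gamma$ large and then $n$ large. Small $n$ only affect $c_1$. Note that
\[
N_n^{-\alpha}=\sqrt{N_n/n}=n^{-p/(2p+\kappa^2)}.
\]

\subsection{Auxiliary results}\label{aux}

\begin{lemma}\label{le1}
Let $\mathcal G$ be a finite set of $[0,1]$--valued functions. Let $\eta_n$ be a possibly randomized $[0,1]$--valued estimate which always lies within supremum distance $\delta$ of $\mathcal G$. Then the classifier $f_n=1_{\{\eta_n\geq1/2\}}$ satisfies
\[
\frac{\Exc(f_n)^2}4\leq
\EXP\Big\{\frac2n\sum_{i=1}^n\big(|Y_i-\eta_n(\bX_i)|^2-|Y_i-\eta(\bX_i)|^2\big)\Big\}
+c\,\frac{1+\log|\mathcal G|}n+6\delta.
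\]
\end{lemma}

\proof The left side is at most $\EXP|\eta_n(\bX)-\eta(\bX)|^2$, by Theorem 1.1 in Gy\"orfi et al.\ (2002). For $g\in\mathcal G$ let $Z=|Y-g(\bX)|^2-|Y-\eta(\bX)|^2$, with sample mean $\bar Z$. Then $|Z|\leq1$, $\EXP Z=\EXP|g(\bX)-\eta(\bX)|^2$ and $\EXP Z^2\leq4\EXP Z$. Bernstein's inequality gives $\PROB\{\EXP Z-2\bar Z>t\}\leq e^{-nt/35}$. Take a union bound and integrate over $t$. Passing from $\eta_n$ to a nearest $g$ changes $\EXP Z-2\bar Z$ by at most $6\delta$. \eop

\begin{lemma}\label{le2}
Let $k\in\N$ and $0<t_*\leq1$. There is a rule $I\phi=\sum_{i=0}^k\lambda_i\phi(it_*/k)$ with real coefficients and $\sum_i|\lambda_i|\leq(2e/t_*)^k$ that has the following property. For each $R>1$ and all $\phi$ holomorphic near $\{|t|\leq R\}$, the error $\phi(1)-I\phi$ is the integral of $\phi$ against a fixed complex measure on $\{|t|=R\}$ of total variation at most
\[
\frac R{R-1}\,(R-t_*)^{-k-1}.
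\]
\end{lemma}

\proof Let $I\phi$ be the value at $1$ of the polynomial interpolating $\phi$ at the nodes $x_i=it_*/k$. Lagrange's formula gives $|\lambda_i|\leq(k/t_*)^k/(i!(k-i)!)$, and these bounds sum to $(2k/t_*)^k/k!\leq(2e/t_*)^k$. The second assertion follows from Hermite's formula
\[
\phi(1)-I\phi=\frac1{2\pi\mathrm i}\oint_{|t|=R}\frac{\phi(t)}{t-1}\prod_{i=0}^k\frac{1-x_i}{t-x_i}\,dt.
\]
\eop

We use two properties of $\sigma$. On the strip $|\Im t|\leq1$ we have $\Re e^{-t}>0$. Hence $|\sigma(t)|\leq1$ and $|\sigma'(t)|=|\sigma(t)\sigma(-t)|\leq1$ there. Moreover, for $A\geq1$ and $k\in\N$ there is a real polynomial $Q$ of degree at most $k$ with
\begin{equation}\label{cheb}
|\sigma(t)-Q(t)|\leq cAe^{-k/(4A)}\qquad(|\Re t|\leq A,\ |\Im t|\leq1).
\end{equation}
To see this, truncate the Chebyshev expansion on $[-2A,2A]$ and consider the ellipses with foci $\pm2A$ and minor semi-axes $2$ and $3$. The smaller one contains the rectangle, $\sigma$ is bounded and holomorphic in the larger one, and the ratio of their Bernstein parameters is at least $e^{1/(4A)}$.

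We call the filters $\bv$ \emph{dense} if, for all $l$ and $\nu$, every point of $[-W,W]^{D+1}$ is within maximum distance $1/(2(D+1)W^3)$ of some $\bv_{l,\nu,j}$. Here $W=W_{l,\nu}$ and $D=D_l$.

\begin{lemma}\label{le3}
The initial filters of a basic network are dense with probability at least $1/2$. Suppose that $\bv$ is dense, and fix $l$ and $\nu$. Let $h:\R^D\to\R$ have an integrable Fourier transform supported in $\{\|\xi\|_\infty\leq W/(4D)\}$. Then there are real $\theta_j$ with $\sum_j|\theta_j|\leq cW\|\hat h\|_1$ and
\[
\Big|h(z)-\sum_j\theta_j\sigma(\langle\bv_{l,\nu,j},(z,1)\rangle)\Big|\leq ce^{-W/c}\|\hat h\|_1\qquad(z\in[-2,2]^D).
\]
\end{lemma}

\proof For density it suffices that the $M_\nu^9$ filters of each group hit each of at most $cW^{4(D+1)}\leq cM_\nu^8$ congruent subcubes. This fails with probability at most $c\sum_\nu M_\nu^8e^{-M_\nu/c}=o(1)$.

Since $\int\sigma'(y)e^{-\mathrm iy}dy=\pi/\sinh\pi$, we have for $|t|\leq W/2$
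\[
\Big|e^{\mathrm it}-\frac{\sinh\pi}\pi\int_{-W}^W\sigma'(t+b)e^{-\mathrm ib}\,db\Big|\leq ce^{-W/2}.
\]
Integrate by parts, put $t=\langle\xi,z\rangle$, integrate against $\hat h$, and take real parts. This gives a signed measure $\pi_h$ on $[-W,W]^{D+1}$, of total variation at most $cW\|\hat h\|_1$, such that $\int\sigma(\langle v,(z,1)\rangle)\pi_h(dv)$ is within $ce^{-W/2}\|\hat h\|_1$ of $h(z)$.

Let $Q$ be a polynomial of degree at most $W^2$ on this cube. Markov's inequality bounds its partial derivatives by $W^3\|Q\|_\infty$. Density therefore gives $\|Q\|_\infty\leq2\max_j|Q(\bv_{l,\nu,j})|$. By the Hahn--Banach theorem there are $\theta_j$ with $\sum_j|\theta_j|\leq cW\|\hat h\|_1$ and $\int Q\,d\pi_h=\sum_j\theta_jQ(\bv_{l,\nu,j})$ for all such $Q$. Finally, by (\ref{cheb}), $v\mapsto\sigma(\langle v,(z,1)\rangle)$ is within $ce^{-W/c}$ of such a polynomial. \eop

Next we allow complex perturbations of a network. Let $\varsigma=\min_{l\geq2}1/(D_lW_{l,\nu_l})$, so that $\varsigma\geq(\log n)^{-c}$. Let $Z_1=[0,1]^{D_1}$. For $l\geq2$ let $Z_l\subset\C^{D_l}$ be the open $\varsigma$--neighborhood of $[0,1]^{D_l}$ in the maximum norm. Let $E$ be the space of tuples of bounded functions $u_l:Z_l\to\C^{r_l}$, holomorphic for $l\geq2$, with the supremum norm $\|\cdot\|_E$. For $\vartheta\in\Theta$ all arguments of $\sigma$ in (\ref{net}) have imaginary part at most $1$ on $Z_l$. Hence $u_\vartheta\in E$.

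Put
\[
\nu_*=\Big\lceil\frac{1-\tau}2\log_2\log n\Big\rceil,\qquad\gamma'=\gamma-\sqrt\gamma.
\]
Then $M_{\nu_*}\leq4(\log n)^{(1+\tau)/2}$ and $\log n\leq2^{2\nu_*/(1-\tau)}$. Since $M_\nu^9B_\nu\leq(\log n)^{21}2^{(9-\gamma)\nu}$, we have for large $\gamma$
\begin{equation}\label{decay}
\sum_{\nu\geq0}M_\nu^9B_\nu\leq2^{\sqrt\gamma\,\nu_*},\qquad M_\nu^9B_\nu\leq2^{-\gamma'\nu}\quad(\nu\geq\nu_*).
\end{equation}

\begin{lemma}\label{le4}
\textbf{a)} There is $\Gamma\leq(\log n)^c$ with the following property. If $\vartheta\in\Theta$ and $\|u-u_\vartheta\|_E<1/\Gamma$, then $\Psi(u)$ is well defined and
\[
\|\Psi(u)\|_\infty\leq1,\qquad\|\Psi(u)-f_\vartheta\|_\infty\leq\Gamma\|u-u_\vartheta\|_E.
\]
In this ball $\Psi(u)(\bx)$ is holomorphic along finite-dimensional affine subspaces. For real-valued $u$ the second bound holds without any restriction, with the supremum taken only over the cubes $[0,1]^{D_l}$.

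\noindent\textbf{b)} There are nested subspaces $V_j\subset E$ $(j\geq\nu_*)$ with $\dim V_j\leq c_\gamma j^cM_j$ such that each $u_\vartheta$, $\vartheta\in\Theta$, is within $2^{-\gamma'j}$ of $V_j$.

\noindent\textbf{c)} The set $\{u_\vartheta:\vartheta\in\Theta\}$ is covered by $\Nu=n^{o(1)}$ balls of radius $2\cdot2^{-\gamma'\nu_*}$ with centers in $V_{\nu_*}$.
\end{lemma}

\proof a) For $l\geq2$ the function $u_{\vartheta,l}$ is Lipschitz on $Z_l$ in the maximum norm, with constant at most
\[
\Gamma_0=1+\max_{l\geq2}\sum_{\nu\leq\nu_l}M_\nu^9B_\nu D_lW_{l,\nu}\leq(\log n)^c.
\]
Averaging and $\sigma$ do not increase distances in the strip $|\Im t|\leq1$. By induction, the values computed on level $l$ with $u$ and with $u_\vartheta$ differ by at most $l\Gamma_0^{l-1}\|u-u_\vartheta\|_E$, both before and after $\sigma$. With $\Gamma=L\Gamma_0^L/\varsigma$ this is less than $\varsigma$, so all arguments stay in their domains. The real case follows by the same induction.

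b) Drop the groups $\nu>j$. In the remaining groups of level $l$, replace $\sigma$ by a polynomial of degree at most $c_\gamma jM_j^{1/D_l}$ with error at most $2^{-\gamma j}/2$. This is possible by (\ref{cheb}), because $\log M_j\leq cj$. By (\ref{decay}) the total error is at most $2^{-\gamma'j}$. Let $V_j$ consist of all tuples of polynomials with these degrees.

c) Cover the ball of radius $2^{\sqrt\gamma\nu_*}+1$ in $V_{\nu_*}$ by balls of radius $2^{-\gamma'\nu_*}$. The usual volume bound gives $\log\Nu\leq c_\gamma\nu_*\dim V_{\nu_*}=o(\log n)$. \eop

\begin{lemma}\label{le5}
For each $k\in\N$ there is a real space $V$ of bounded functions of the image such that $\dim V\leq n^{o(1)}2^{(1+1/\gamma)k}$ and each $f_\vartheta$, $\vartheta\in\Theta$, is within supremum distance $2\cdot2^{-(\gamma'-1)k}$ of $V$. The term $o(1)$ does not depend on $k$.
\end{lemma}

\proof Let $Q_0$ be the center of a ball from Lemma \ref{le4} c) containing $u_\vartheta$. For $i=1,\dots,k$ choose $Q_i\in V_{\nu_*+i}$ within $2^{-\gamma'(\nu_*+i)}$ of $u_\vartheta$, and set
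\[
u(t)=Q_0+\sum_{i=1}^kt^i(Q_i-Q_{i-1}).
\]
For $|t|\leq R=2^{\gamma'-1}$ we have $\|u(t)-u_\vartheta\|_E\leq c_\gamma2^{-\gamma'\nu_*}<1/\Gamma$. So $\phi(t)=\Psi(u(t))(\bx)$ is holomorphic and bounded by $1$ on this disc. By Cauchy's estimates its Taylor polynomial of degree $k$, evaluated at $1$, is within $R^{-k}$ of $\phi(1)$. By Lemma \ref{le4} a), also $|\phi(1)-f_\vartheta(\bx)|\leq R^{-k}$.

Fix a basis $(e_{i,m})_m$ of each $V_{\nu_*+i}$, and expand near $z=0$:
\[
\Psi\Big(Q_0+\sum_{i=1}^k\sum_mz_{i,m}e_{i,m}\Big)(\bx)=\sum_\bj\psi_\bj(\bx)z^\bj.
\]
The bounded functions $\psi_\bj$ depend on $\vartheta$ only through $Q_0$. Along $u(t)$ each $z_{i,m}$ is a multiple of $t^i$. So the Taylor polynomial above is a linear combination of the $\psi_\bj$ with $\sum_{i,m}i\,j_{i,m}\leq k$, with coefficients that do not depend on $\bx$. With $y=2^{-1-1/\gamma}$, the number of these indices is at most
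\[
y^{-k}\prod_{i\geq1}(1-y^i)^{-\dim V_{\nu_*+i}}
\leq y^{-k}\exp\Big(2\sum_{i\geq1}y^i\dim V_{\nu_*+i}\Big)
\leq y^{-k}\exp(c_\gamma\nu_*^cM_{\nu_*}).
\]
The last factor is $n^{o(1)}$. Let $V$ be spanned by the real and imaginary parts of these $\psi_\bj$, for all of the at most $\Nu$ centers that occur. \eop

We call $\theta^*$ \emph{central} if $\|\theta^*_{l,\nu,j}\|_\infty\leq M_\nu^{-10}B_\nu$ for all indices. The next lemma reproduces a network with central coefficients, to high accuracy, as a weighted mean of random networks. What matters is that the exponent in the bound on the weight does not grow with $\gamma$.

\begin{lemma}\label{le6}
Let $(\bv,\theta^*)\in\Theta$ with $\theta^*$ central, and let $\theta$ have its initial distribution. There is a function $b$, jointly measurable in $\bv,\theta^*$ and $\theta$, with $|b|\leq n^c$ and
\[
\big\|\EXP_\theta\{b\cdot f_{(\bv,\theta)}\}-f_{(\bv,\theta^*)}\big\|_\infty\leq n^{-2\gamma}.
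\]
\end{lemma}

\proof Let $\mathcal Q$ be the box from which $\theta$ is drawn. Let $\mathcal Q'$ be the box obtained by multiplying the coordinates of group $\nu$ by $1-M_\nu^{-10}$. Group $\nu$ has at most $cM_\nu^9$ coordinates, so
\begin{equation}\label{vol}
\operatorname{vol}\mathcal Q'/\operatorname{vol}\mathcal Q\geq1-c\sum_\nu M_\nu^{-1}\geq1/2.
\end{equation}
For $\zeta\in\mathcal Q'$ let $\bar\zeta$ be $\zeta$ with all groups $\nu>\nu_*$ set to zero. The map $\zeta\mapsto u_{(\bv,\bar\zeta)}$ is linear. One of the balls of Lemma \ref{le4} c) has a convex preimage $S\subseteq\mathcal Q'$ of volume at least $\operatorname{vol}\mathcal Q'/\Nu$. The set
\[
\mathcal C=\big\{\zeta\in\mathcal Q':\|u_{(\bv,\bar\zeta)}\|_E\leq2\cdot2^{-\gamma'\nu_*}\big\}
\]
contains $(S-S)/2$. By the Brunn--Minkowski inequality, $\operatorname{vol}\mathcal C\geq\operatorname{vol}\mathcal Q/(2\Nu)$.

Let $\zeta$ be uniform on $\mathcal C$, and define $\theta(t)$ in group $\nu$ by
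\[
\theta(t)=\theta^*+\big(1-t^{\max\{\nu,\nu_*\}}\big)\zeta.
\]
Then $\theta(1)=\theta^*$. For $|t|\leq R=2^{\gamma/2}$, (\ref{decay}) gives
\[
\|u_{(\bv,\theta(t))}-u_{(\bv,\theta^*)}\|_E\leq4\sum_{\nu\geq\nu_*}R^\nu2^{-\gamma'\nu}<1/\Gamma.
\]
So for each $\zeta$ the function $t\mapsto f_{(\bv,\theta(t))}(\bx)$ is holomorphic and bounded by $1$ on this disc.

There is $t_*\in(0,1)$, depending only on $\tau$, such that $t_*^{\max\{\nu,\nu_*\}}\leq M_\nu^{-10}$ for all $\nu$. For $t\in[0,t_*]$ the map $\zeta\mapsto\theta(t)$ takes values in $\mathcal Q$, and its Jacobian is at least $1/2$ as in (\ref{vol}). Hence $\theta(t)$ has a density $b_t\leq4\Nu$ with respect to the uniform distribution on $\mathcal Q$.

Apply Lemma \ref{le2} with $k=\lceil5\log_2n\rceil$, average over $\zeta$, and put $b=\sum_i\lambda_ib_{it_*/k}$. Then $|b|\leq4\Nu(2e/t_*)^k\leq n^c$, and the error is at most $2(R-1)^{-k}\leq n^{-2\gamma}$. \eop

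We now turn to the target. For type (G) we may assume $s>1$: if $s=1$, increase $s$ and $\beta$ by the same factor close to $1$. We use the following standard facts (Rodino (1993), Chapter 1). For $s>1$ there are Gevrey cutoffs $\chi$ which equal $1$ on $[-1,1]^D$ and are supported in $(-2,2)^D$. Gevrey classes are closed under products and under composition with analytic functions, with uniform constants. Finally, if $h$ is supported in $[-2,2]^D$, integration by parts shows
\begin{equation}\label{gev}
|\partial^\bj h|\leq A_1A_2^{|\bj|}(|\bj|!)^s\ \text{ for all }\bj
\quad\Longrightarrow\quad
|\hat h(\xi)|\leq cA_1e^{-(\|\xi\|_\infty/A_2)^{1/s}/c}.
\end{equation}

Put $\tilde g_l=\chi\cdot\sigma^{-1}(1/2+g_l/(4C))$, extended by zero. Let $u_1=\tilde g_1$, and let $u_l(z)=\tilde g_l(4C(z-1/2))$ for $l\geq2$. From now on $u$ denotes this tuple. Level $l$ of $\Psi(u)$ computes $1/2+y^{(l)}/(4C)$, so
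\begin{equation}\label{normal}
\eta=4C\cdot(\Psi(u)-1/2).
\end{equation}
The functions $u_2,\dots,u_L$ are $c$--Lipschitz.

Fix a smooth even $\varphi$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]^D$ and supported in $[-1,1]^D$. Let $S_\omega$ multiply the Fourier transform by $\varphi(\xi/\omega)$. It is a convolution with a kernel of $L_1$ norm $c$, integral $1$ and vanishing higher moments. Taylor's formula and (\ref{gev}) give
\begin{equation}\label{jackson}
\|u_1-S_\omega u_1\|_\infty\leq c\,\omega^{-p},\qquad
\|u_l-S_\omega u_l\|_\infty\leq c\,e^{-\Phi(\omega)}\quad(l\geq2).
\end{equation}
Here $\Phi(\omega)=q\log\omega$ for type (H), and $\Phi(\omega)$ is a fixed positive multiple of $\omega^{1/s}$ for type (G). In both cases, for $\omega\geq3$, the function $\Phi$ increases, $\Phi(\omega)/\omega$ decreases, and
\begin{equation}\label{phi}
e^{-\Phi(\omega)}\leq c\min\{\omega^{-1},\omega^{-\alpha D_l}\}\qquad(l\geq2).
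\end{equation}
We also use the classical bound $|h(z)|\leq e^{D\omega\|\Im z\|_\infty}\sup_{\R^D}|h|$ for bounded functions with spectrum in $[-\omega,\omega]^D$.

Set $\Lambda=\log\log n$ and
\[
\Omega=\frac{M^\alpha\log n}{e^{\sqrt\Lambda}},\quad
\delta_n=\max\Big\{e^{-\Phi(\Omega)},\frac1n\Big\},\quad
\rho_l=\frac{\Lambda^{3l}}{M^{\alpha}},\quad
\omega_l=\min\Big\{\frac1{\rho_{l-1}},\frac{W_{l,0}}{4D_l}\Big\}.
\]
For $l\geq2$ we call $h_l$ \emph{tame} if it is entire, real on $\R^{D_l}$, and satisfies
\[
\|h_l(z)-S_{\omega_l}u_l(z)\|_\infty\leq e^{-\Lambda^2}\qquad(\|\Im z\|_\infty\leq\rho_{l-1}).
\]
The next lemma removes the high frequencies from all higher levels at a cost of only $n^{o(1)}$.

\begin{lemma}\label{le7}
\textbf{a)} Let $h_2,\dots,h_L$ be tame. As a function of the values of $h_1$ on the patches of $\bx$, the output $\Psi(h_1,h_2,\dots,h_L)(\bx)$ is holomorphic and bounded by $1$ wherever $\|\Im h_1\|_\infty\leq\rho_1$.

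\noindent\textbf{b)} There are finitely many tuples $(h^i_2,\dots,h^i_L)$ of tame functions and reals $a_i$ with $\sum_i|a_i|\leq n^{o(1)}$ such that, for every real-valued $h_1$,
\[
\Big\|\Psi(h_1,u_2,\dots,u_L)-\sum_ia_i\Psi(h_1,h^i_2,\dots,h^i_L)\Big\|_\infty\leq c\,\delta_n.
\]
\end{lemma}

\proof Let $y$ be the array of arguments of $\sigma$ on level $l$, with one vector for each patch. Write $H_l[h_{l+1},\dots,h_L](y)$ for the resulting output, and call this function a head. Then
\[
H_{l-1}[h_l,\dots,h_L](y)=H_l[h_{l+1},\dots,h_L]\big(h_l(\Pi y)\big),
\]
where $\Pi$ applies $\sigma$, pools, and forms the patches for level $l$. If $\|\Im y\|_\infty\leq1$, then $\|\Im\Pi y\|_\infty\leq\|\Im y\|_\infty$.

a) Since $u_l$ is Lipschitz and $\omega_l\rho_{l-1}\leq1$, the first derivatives of $S_{\omega_l}u_l$ are bounded by $c$ for $\|\Im z\|_\infty\leq\rho_{l-1}$. There a tame function satisfies $\|\Im h_l(z)\|_\infty\leq c\rho_{l-1}+e^{-\Lambda^2}\leq\rho_l$. As $\rho_L\leq1$, each head $H_l$ built from tame functions is holomorphic and bounded by $1$ on $\{\|\Im y\|_\infty\leq\rho_l\}$.

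b) Set $T_l=\Lambda^{6(L-l)}\Omega$. We prove the following by downward induction on $l$. There is a real linear combination $\tilde H_l$ of tame heads, whose coefficients have absolute sum at most $e^{T_l\rho_l}$, such that
\[
|\tilde H_l(y)-H_l[u_{l+1},\dots,u_L](y)|\leq c\,\delta_n\qquad\text{for all real }y.
\]
This is trivial for $l=L$. For $l=1$ it gives the assertion, because $T_1\rho_1=\Lambda^{6L-3}e^{-\sqrt\Lambda}\log n=o(\log n)$. Assume that it holds for some $l\geq2$.

In the \textit{first step} we bound the growth of $\tilde H_l$. It is bounded by $2$ on real arrays and by $e^{T_l\rho_l}$ on the strip of width $\rho_l$. Apply the three lines theorem to $t\mapsto\tilde H_l(\Re y+t\Im y/\|\Im y\|_\infty)$ on $0\leq\Im t\leq\rho_l$. This gives
\begin{equation}\label{type}
|\tilde H_l(y)|\leq2e^{T_l\|\Im y\|_\infty}\qquad(\|\Im y\|_\infty\leq\rho_l).
\end{equation}

In the \textit{second step} we split $u_l$ into frequency blocks. Let $J$ be minimal with $2^J\omega_l\geq\Omega$; then $1\leq J\leq c\Lambda$. For $j=1,\dots,J$ put
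\[
\xi_j=2^{j-1}\omega_l,\qquad b_j=S_{2\xi_j}u_l-S_{\xi_j}u_l,\qquad m_j=\min\{1/\xi_j,\rho_{l-1}\}.
\]
By (\ref{jackson}), (\ref{phi}) and the definition of $\omega_l$,
\begin{equation}\label{blocks}
\|b_j\|_\infty\leq ce^{-\Phi(\xi_j)},\qquad e^{-\Phi(\xi_j)}\leq cm_j,\qquad m_j\geq1/\Omega.
\end{equation}
Moreover,
\begin{equation}\label{budget}
\Omega\,m_j\,\Phi(\xi_j)\geq\log(1/\delta_n).
\end{equation}
If $m_j=1/\xi_j$, this holds because $\Phi(\xi_j)/\xi_j\geq\Phi(\Omega)/\Omega$. Otherwise the left side is at least $\Phi(\xi_j)e^{-\sqrt\Lambda}\log n$. For type (G) this exceeds $\log n$, since $\xi_j$ is at least a fixed positive power of $\log n$. For type (H) it exceeds $\Phi(\Omega)=O(\Lambda)$.

For $z\in\C^J$ let $h^z=S_{\omega_l}u_l+\sum_jz_jb_j$. Since $b_j$ has spectrum in $[-2\xi_j,2\xi_j]^{D_l}$, the function $h^z$ is tame whenever
\[
0\leq z_j\leq t_j:=\exp(-2D_l\xi_j\rho_{l-1}-2\Lambda^2)\qquad(j=1,\dots,J).
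\]

In the \textit{third step} we extrapolate from these values to $z=(1,\dots,1)$. For a real array $y$ on level $l-1$ let $\phi(z)=\tilde H_l(h^z(\Pi y))$. By the induction hypothesis, (\ref{jackson}) and the Lipschitz continuity of the true head, $\phi(1,\dots,1)$ is within $c\delta_n$ of $H_{l-1}[u_l,\dots,u_L](y)$. Let $I_j$ be the rule of Lemma \ref{le2} in the variable $z_j$, with $t_*=t_j$ and
\[
k_j=\lceil\Lambda^2T_lm_j\rceil.
\]
Define $\tilde H_{l-1}(y)=I_1\cdots I_J\phi$. This is a combination of tame heads with coefficients that do not depend on $y$. The logarithm of their absolute sum is at most
\[
T_l\rho_l+\sum_{j=1}^J2\Lambda^2T_lm_j\big(2D_l\xi_j\rho_{l-1}+3\Lambda^2\big)
\leq c\Lambda^5T_l\rho_{l-1}\leq T_{l-1}\rho_{l-1}.
\]

In the \textit{fourth step} we bound the extrapolation error. Let $R_j=\Lambda m_je^{\Phi(\xi_j)}$. By (\ref{blocks}) we have $R_j\geq4$ and $\log(R_j-1)\geq\Phi(\xi_j)-c\Lambda$. Hence
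\begin{equation}\label{radius}
\log(R_j-1)\geq\max\{1,\Phi(\xi_j)/(c\Lambda)\}.
\end{equation}
Let $S\subseteq\{1,\dots,J\}$, and suppose that $|z_j|\leq R_j$ for $j\in S$ and $z_j=1$ otherwise. Then
\[
\|\Im h^z(\Pi y)\|_\infty\leq c\Lambda\sum_{j\in S}m_j\leq c\Lambda^2\rho_{l-1}<\rho_l,
\]
and (\ref{type}) gives $|\phi(z)|\leq2\prod_{j\in S}e^{c\Lambda T_lm_j}$.

Write each $I_j$ as evaluation at $1$ minus the error functional of Lemma \ref{le2}, and expand the product. The term in which the error functional occurs exactly for $j\in S$ is at most $2\prod_{j\in S}\varepsilon_j$ in absolute value, where
\[
\varepsilon_j=2\exp\big(c\Lambda T_lm_j-k_j\log(R_j-1)\big).
\]
By (\ref{radius}), (\ref{budget}) and $T_l\geq\Omega$,
\[
k_j\log(R_j-1)\geq\frac{\Lambda^2}2T_lm_j+\frac\Lambda c\log(1/\delta_n).
\]
So $\varepsilon_j\leq2\delta_n^2$. Since $\delta_n\leq c/\Omega$, we have $J\delta_n\to0$, and therefore
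\[
|\tilde H_{l-1}(y)-\phi(1,\dots,1)|\leq2\big((1+2\delta_n^2)^J-1\big)\leq\delta_n.
\]
This completes the induction. \eop

\begin{lemma}\label{le8}
Let $\vartheta$ be uniform on $\Theta$. There is a measurable $a:\Theta\to\R$ with $|a|\leq(n\mu_n)^{-1/2}$ and
\[
\|\EXP\{a(\vartheta)f_\vartheta\}-\eta\|_\infty\leq c\,\big(\delta_n+n^{3/\gamma}N_n^{-\alpha}\big).
\]
\end{lemma}

\proof Fix dense filters $\bv$. Lemma \ref{le3} will be applied to each component of a vector-valued function.

In the \textit{first step} we extrapolate on the first level. Apply Lemma \ref{le3} to $S_\omega u_1$ with $\omega=W_{1,\nu}/(4D_1)$. Its Fourier transform has $L_1$ norm at most $cM_\nu$. By (\ref{jackson}) we get a combination $A_\nu$ of the channels in group $\nu$, with coefficients at most $cM_\nu^2$, which is within $cM_\nu^{-\alpha}$ of $u_1$ on $[0,1]^{D_1}$. Set
\[
A(t)=A_0+\sum_{\nu=1}^{\nu_1}t^\nu(A_\nu-A_{\nu-1}).
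\]
Then $A(1)=A_{\nu_1}$, so $\Psi(A(1),u_2,\dots,u_L)$ is within $cn^{-\alpha}$ of $\Psi(u)$. For $0\leq t\leq t_*=2^{-\gamma-12}$, the coefficients of $A(t)$ in group $\nu$ are at most
\[
cM_\nu^2t^\nu\leq cM^{12}2^{-\gamma\nu}M_\nu^{-10}\leq M_\nu^{-10}B_\nu,
\]
so they are central. For complex $t$ with $|t|\leq R=2^{\alpha-1/\gamma}$ we have $\|\Im A(t)\|_\infty\leq c_\gamma M^{-\alpha}<\rho_1$.

Apply Lemma \ref{le7} b) with $h_1=A(1)$. Then apply Lemma \ref{le2} with $k=\lceil\log_2N_n\rceil$ to each function $t\mapsto\Psi(A(t),h_2^i,\dots,h_L^i)(\bx)$, which is allowed by Lemma \ref{le7} a). For large $\gamma$ we have $R-t_*\geq2^{\alpha-2/\gamma}>1$. We obtain
\begin{equation}\label{comb}
\Big\|\Psi(u)-\sum_{i,j}a_i\lambda_j\Psi\big(A(jt_*/k),h^i_2,\dots,h^i_L\big)\Big\|_\infty\leq c\big(\delta_n+n^{3/\gamma}N_n^{-\alpha}\big),
\end{equation}
where $\sum_{i,j}|a_i\lambda_j|\leq N_n^\gamma n^{16}$. The numbers $a_i$ and $\lambda_j$ do not depend on $\bv$.

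In the \textit{second step} we approximate a tame $h_l$ on $[0,1]^{D_l}$ by a function (\ref{net}) with central coefficients. Since $\omega_l\leq W_{l,0}/(4D_l)$, Lemma \ref{le3} gives a combination $\tilde A$ of the channels in group $0$ which is within $e^{-\Lambda^2}$ of $S_{\omega_l}u_l$ on $[-2,2]^{D_l}$. Its coefficients have absolute sum at most $cM^2$, so they are central.

The residual $h_l-\tilde A$ is bounded by $2e^{-\Lambda^2}$ on this cube. It is holomorphic and bounded by $cM^2$ for $\|\Im z\|_\infty\leq\varrho:=(\log n)^{-1-\alpha}$. Multiply it by a cutoff of Gevrey order $2$, and call the product $h$. Cauchy's estimates and (\ref{gev}) give
\[
|\hat h(\xi)|\leq c\min\Big\{e^{-\Lambda^2},\;M^2e^{-\sqrt{\varrho\|\xi\|_\infty}/c}\Big\}.
\]
Let $W=W_{l,\nu_l}$, so that $\varrho W\geq(\log n)^4$. Restricting $\hat h$ to $\|\xi\|_\infty\leq W/(4D_l)$ changes $h$ by at most $e^{-(\log n)^2/c}$. Lemma \ref{le3} approximates the result, with an error of the same form, by channels in group $\nu_l$. Their coefficients are at most $cW^{D_l+1}e^{-\Lambda^2}$. This is smaller than any fixed negative power of $\log n$, so these coefficients are central too.

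In the \textit{third step} we combine these results. By Lemma \ref{le4} a), each function $\Psi(A(jt_*/k),h_2^i,\dots,h_L^i)$ in (\ref{comb}) is within $n^{-2\gamma}$ of some $f_{(\bv,\theta^*)}$ with $\theta^*$ central. The constant in (\ref{normal}) is $1/2=f_{(\bv,0)}$. Also $N_n^\gamma n^{17-2\gamma}\leq1/n$. Hence there are finitely many reals $a'_m$, independent of $\bv$ and with $\sum_m|a'_m|\leq N_n^\gamma n^{17}$, and for each dense $\bv$ there are central $\theta^m$, such that
\[
\Big\|\eta-\sum_ma'_mf_{(\bv,\theta^m)}\Big\|_\infty<c\big(\delta_n+n^{3/\gamma}N_n^{-\alpha}\big).
\]
The left side is continuous in the weights. So we can choose $(\theta^m)_m$ measurably in $\bv$, as the first suitable tuple in a countable dense set.

Let $b_m$ be the function of Lemma \ref{le6} for $\theta^m$, and put
\[
a(\bv,\theta)=\frac{1_{\{\bv\text{ dense}\}}}{\PROB\{\bv\text{ dense}\}}\sum_ma'_mb_m.
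\]
This adds an error of at most $1/n$. Finally $|a|\leq N_n^\gamma n^c\leq(n\mu_n)^{-1/2}$ for large $\gamma$. \eop

\begin{lemma}\label{le9}
For every sample and every initialization, and for all $t\leq t_n$ and $k\leq K_n$,
\begin{equation}\label{lazy}
\sum_j|w_j^{(t)}|\leq\mu_n^{-1/2},\qquad
\|f_{\vartheta_k^{(t)}}-f_{\vartheta_k^{(0)}}\|_\infty\leq\mu_n/n.
\end{equation}
If $|w_k^*|\leq(n\mu_n)^{-1/2}/K_n$ for all $k$ and $\bar f=\sum_kw_k^*f_{\vartheta_k^{(0)}}$, then
\[
F_n(\bw^{(t_n)})\leq\frac1n\sum_{i=1}^n|Y_i-\bar f(\bX_i)|^2+\frac cn.
\]
\end{lemma}

\proof Write $K=K_n$, $\mu=\mu_n$ and $w=(w_1,\dots,w_K)$. Consider $\vartheta$ within distance $1$ of $\Theta$. A basic network has fixed depth and at most $n^c$ weights, each of size at most $n^c$. Averaging preserves bounds on derivatives. By the chain rule, the gradient and the Hessian of $\vartheta\mapsto f_\vartheta(\bx)$ therefore have norm at most $U=n^c$, whatever the pooling scheme. For large $\gamma$ we have $5nU^2\mu\log n\leq1$.

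We show by induction that $F_n(\bw^{(t)})\leq1$ and $\|\vartheta_k^{(t)}-\vartheta_k^{(0)}\|\leq tU/K$. This holds for $t=0$. If it holds for some $t<t_n$, then at $\bw^{(t)}$
\[
\|w\|\leq(\mu K)^{-1/2}\leq1,\qquad\|\nabla_wF_n\|\leq4\sqrt K,\qquad\|\nabla_{\vartheta_k}F_n\|\leq2U.
\]
So each $\vartheta_k$ moves by at most $U/K$. On the segment from $\bw^{(t)}$ to $\bw^{(t+1)}$ it stays within distance $1$ of $\Theta$, and $\|w\|\leq2(\mu K)^{-1/2}$. On this segment $\|\nabla f_\bw\|^2\leq K+4U^2$ and $|f_\bw-Y_i|\leq3\mu^{-1/2}$. The Hessian of $f_\bw$ is block diagonal in $k$ and has norm at most $3U$. Hence the Hessian of $F_n$ has norm at most
\[
2(K+4U^2)+18U\mu^{-1/2}+2\mu K\leq8K.
\]
It follows that
\begin{equation}\label{descent}
F_n(\bw^{(t+1)})\leq F_n(\bw^{(t)})-\frac1{16K}\|\nabla F_n(\bw^{(t)})\|^2,
\end{equation}
which completes the induction. Since $t_nU^2/K\leq\mu/n$, we get (\ref{lazy}).

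Let $F^*$ be the maximum over $t\leq t_n$ of $F_n$ at outer weights $w^*$ and inner weights $(\vartheta_k^{(t)})_k$. The penalty at $w^*$ is at most $1/n$. By (\ref{lazy}), $F^*$ thus exceeds the empirical risk of $\bar f$ by at most $c/n$. As $F_n$ is $2\mu K$--strongly convex in $w$,
\[
\|\nabla F_n(\bw^{(t)})\|^2\geq4\mu K\,(F_n(\bw^{(t)})-F^*).
\]
Together with (\ref{descent}) this yields $F_n(\bw^{(t_n)})-F^*\leq(1-\mu/4)^{t_n}\leq1/n$. \eop

\subsection{Proof of Theorem \ref{th1}}

Let $\eta_n$ be $f_{\bw^{(t_n)}}$ truncated to $[0,1]$. Truncation does not change the classifier and does not increase the empirical risk.

In the \textit{first step} we bound the complexity of $\eta_n$. By (\ref{lazy}), the trained network is within $1/n$ of the deterministic class
\[
\mathcal H=\Big\{\sum_kw_kf_{\vartheta_k}:\ \vartheta_k\in\Theta,\ \sum_k|w_k|\leq\mu_n^{-1/2}\Big\}.
\]
Apply Lemma \ref{le5} with $k=\lceil\log_2(n\mu_n^{-1/2})/(\gamma'-1)\rceil$. Then each element of $\mathcal H$ is within $2/n$ of a space $V$ with
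\[
\frac{\log\dim V}{\log n}\leq\Big(1+\frac1\gamma\Big)\frac{\gamma/(1+2\alpha)+\sqrt\gamma+1}{\gamma-\sqrt\gamma-1}+o(1).
\]
The first term tends to $1/(1+2\alpha)$ as $\gamma\to\infty$. So $\dim V\leq N_nn^\epsilon$ for large $\gamma$. The functions in $\mathcal H$ are bounded by $\mu_n^{-1/2}$, so $\mathcal H$ has a $c/n$--net of size at most $(cn/\mu_n)^{\dim V}$. After truncating this net, Lemma \ref{le1} applies with $\delta=c/n$ and
\[
\log|\mathcal G|\leq c_\gamma N_nn^\epsilon\log n.
\]

In the \textit{second step} we bound the empirical risk. Take $a$ from Lemma \ref{le8} and apply Lemma \ref{le9} with $w_k^*=a(\vartheta_k^{(0)})/K_n$. The function $\bar f$ is an average of $K_n$ independent copies of $a(\vartheta)f_\vartheta$, and it is independent of the data. Hence
\begin{align*}
\EXP\Big\{\frac1n\sum_{i=1}^n\big(|Y_i-\eta_n(\bX_i)|^2-|Y_i-\eta(\bX_i)|^2\big)\Big\}
&\leq\EXP|\bar f(\bX)-\eta(\bX)|^2+\frac cn\\
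&\leq c\big(\delta_n+n^{3/\gamma}N_n^{-\alpha}\big)^2+\frac1{n\mu_nK_n}+\frac cn.
\end{align*}
For $\gamma\geq3/\epsilon$, Lemma \ref{le1} now gives $\Exc(f_n)\leq c_\gamma(n^\epsilon N_n^{-\alpha}+\delta_n)$. Since $\Omega=(\log n)^{1+\tau\alpha-o(1)}$ and $\beta<1+\tau\alpha$, we have $e^{-\Phi(\Omega)}\leq\Delta_n(\beta)$ for large $n$. This proves the theorem. \eop

\subsection{Proof of Theorem \ref{th2}}

In the \textit{first step} we prove the upper bound in a). Gevrey functions are $(q,c)$--smooth for each fixed $q$, so it suffices to treat type (H). A ball of $p$--smooth functions of $D$ variables has $\delta$--entropy $O(\delta^{-D/p})$ in the supremum norm (Kolmogorov and Tikhomirov (1961)). Thus each $g_l$ ranges over a class of entropy at most $c\delta^{-1/\alpha}$. The output of (\ref{rec}) is $c$--Lipschitz in $(g_1,\dots,g_L)$, so the same bound holds for the class of all $\eta$. Let $\eta_n$ be the least squares estimate on a $\delta$--net of this class. Lemma \ref{le1} bounds its squared excess risk by $c(\delta^2+\delta^{-1/\alpha}/n)$. Take $\delta=N_n^{-\alpha}$.

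In the \textit{second step} we construct the images for the lower bounds. Given $m$, choose $m$ disjoint open cubes of side length $1/(2\lceil m^{1/\kappa^2}\rceil)$ in $(1/2,1)^{\kappa^2}$, with rational centers $\xi_1,\dots,\xi_m$. Let $\psi_i$ be a rescaled copy of a fixed smooth bump, supported in the $i$th cube, with $\psi_i(\xi_i)=1$. For $\epsilon_m=m^{-\alpha}/c$ and any $v\in[-1,1]^m$, the function
\[
g_1=\epsilon_m\sum_{i=1}^mv_i\psi_i
\]
is $(p,1)$--smooth. We use only the first component of each $g_l$ and set the others to zero. For $l\geq3$ we let this component be $y\mapsto y_1$.

Place $N'=\lfloor d_1/(\kappa+1)\rfloor\cdot\lfloor d_2/(\kappa+1)\rfloor$ tiles of size $\kappa\times\kappa$ in the image, separated by single rows and columns. All pixels outside the tiles are zero. Every patch other than a tile contains a zero pixel, so $g_1$ vanishes on it. The total number $N$ of patches satisfies $N'\leq N\leq cN'$.

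In the \textit{third step} we prove the lower bound in a). Let $m=\lceil N_n\rceil$. Let $\bX$ be uniform on the $m$ images in which all tiles equal the same $\xi_i$. Take $v\in\{-1,1\}^m$ and $g_2(y)=1/2+y_1/4$. On the $i$th image, $\eta=1/2+v_i\epsilon_mN'/(4N)$. Changing one sign changes the law of the sample by a Kullback--Leibler divergence of at most $cn\epsilon_m^2/m\leq c$. By Assouad's lemma (Tsybakov (2009), Theorem 2.12), every classifier misjudges at least $m/c$ signs in expectation for some $v$. Its excess risk is then at least $m^{-\alpha}/c$.

In the \textit{fourth step} we embed parities. Suppose that $N'\geq m$, and assign $\lfloor N'/m\rfloor$ tiles to each index $i$. For $z\in\{0,1\}^m$ let $\bx(z)$ be the image in which these tiles equal $z_i\xi_i$ and all others are zero. Let $v$ be the indicator vector of a set $S$. Global pooling of $g_1$ gives
\[
\frac\pi\omega\sum_{i\in S}z_i,\qquad\text{where}\quad
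\omega=\frac{\pi N}{\epsilon_m\lfloor N'/m\rfloor}\in[1,\,cm^{1+\alpha}].
\]
Let $b$ be the largest power of $2$ not exceeding $\frac14\exp(-s\omega^{1/s})$ for type (G), or $\frac14\omega^{-q}$ for type (H). Then $g_2(y)=1/2+b\cos(\omega y_1)$ has the required smoothness. For type (G) this follows from $\omega^k\leq(k!)^s\exp(s\omega^{1/s})$. Let $\bX=\bx(z)$ with $z$ uniform. Then
\begin{equation}\label{parity}
\eta(\bx(z))=1/2+b\,\chi_S(z).
\end{equation}
A fixed classifier, written as a function $h(z)\in\{-1,1\}$, has excess risk
\[
2b\,\PROB\{h\neq\chi_S\}=b\,(1-\EXP\{h\chi_S\}).
\]

In the \textit{fifth step} we prove b). Take $m=\lceil3A\log_2n\rceil+4$, so that $N'\geq m$ for a suitable $c_4$. Let $\EXP_S$ refer to (\ref{parity}), and let $\EXP_0$ refer to labels that are independent fair coins. For each query $\psi$, Parseval's identity gives
\[
\sum_S(\EXP_S\psi-\EXP_0\psi)^2\leq4b^2\leq1.
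\]
So the answer $\EXP_0\psi$ is admissible for all but $n^{2A}$ sets $S$. Give this answer whenever it is admissible, and the exact value otherwise.

Fix the random choices of the algorithm. For all but $n^{3A}\leq2^m/16$ sets $S$ it receives the same answers and outputs the same $h$. By Parseval's identity, the average of $|\EXP\{h\chi_S\}|$ over all $S$ is at most $2^{-m/2}\leq1/4$. Hence the excess risk, averaged over $S$ and the random choices, is at least $b/2$. Since $\omega=O((\log n)^{1+\alpha})$ and $\beta>1+\alpha$, this exceeds $\Delta_n(\beta)$ for large $n$.

In the \textit{sixth step} we prove c). Suppose that such a classifier exists. Choose a rational $\zeta<1$ with $(1+\alpha)/\zeta<\beta$. Given a parity problem of dimension $m$, put $n=2^{\lceil m^\zeta\rceil}$ and $d_1=d_2=(\kappa+1)\lceil\sqrt m\rceil$. Replace each $z$ by $\bx(z)$, and replace each label by a fair coin with probability $1-4b$. This produces samples from (\ref{parity}).

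We have $\omega=o((\log n)^\beta)$, so the classifier trained on $n$ such samples has excess risk at most $b/16$ for large $m$. By Markov's inequality, with probability at least $3/4$ it differs from $\chi_S$ on at most one eighth of the cube. In that case, for uniform $z$ and the $i$th unit vector $e_i$, the product $h(z)h(z\oplus e_i)$ equals $\chi_S(e_i)$ with probability at least $3/4$. A majority vote over $m$ independent values of $z$ for each $i$ recovers $S$ with probability $1-o(1)$.

The value of $b$ need not be known. There are only polynomially many possibilities in $m$, and the resulting candidates for $S$ can be compared on $m$ fresh examples. The total running time is polynomial in $n$ and $m$, hence $2^{O(m^\zeta)}$. This contradicts (LPN). \eop

\end{document}
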